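# On the Accuracy of the Heuristic Degrees of Freedom for Best Subset Selection under Orthogonal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information criteria for best subset selection (BS) require its effective degrees of freedom (edf). Tian, Hurvich and Simonoff (2019) proposed a heuristic substitute (hdf). For orthogonal predictors they proved that edf/hdf tends to one, assuming a null true model, a subset size $k$ proportional to the number of predictors $p$, and an unverified moment condition. We keep their setting of orthonormal predictors, Gaussian errors and hdf evaluated at the true parameters, and we remove these three assumptions. Under the null model, hdf exceeds edf by less than $1-k/p$ for every $1\le k<p$. For an arbitrary mean we give a finite-sample bound on the difference. Over all $k$ and all true models with at most $k$ non-zero coefficients, the largest relative error is asymptotic to $(\log\log p)^{3/2}/\sqrt{\log p}$. One additional non-zero coefficient destroys this uniform convergence. If the $(k+1)$-th largest standardized coefficient is only bounded by $B$ in magnitude, with $B\ge2\sqrt{\log p}$ and $k\le p-\sqrt p$, the ratio tends to one uniformly if and only if $B\log p=o(k)$. Finally, with $n$ observations, the relative bias of C$_p$-hdf is $O(\sqrt{\log(p)/n})$ for every mean and subset size.

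## 1 Introduction

Consider observations from the model
$$y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),$$
where $\mu\in\mathbb R^n$ is fixed. We regress $y$ on a fixed matrix $X\in\mathbb R^{n\times p}$ with $X^TX=I$ and $n\ge p\ge2$. The mean need not lie in the column space of $X$. The standardized true and estimated coefficients are $\theta=X^T\mu/\sigma$ and $z=X^Ty/\sigma$.

### 1.1 Degrees of freedom for best subset selection

At subset size $k$, best subset selection (BS) fits least squares on the $k$ predictors with the largest $|z_i|$. The effective degrees of freedom (edf; Efron, 1986) of the resulting fit $\hat\mu$ is
$$\mathrm{df}_C(k)=\frac1{\sigma^2}\sum_{i=1}^n\mathrm{cov}(\hat\mu_i,y_i).$$
For $\mu=0$, Ye (1998) identified it with the expected sum of the $k$ largest among $p$ independent $\chi^2_1$ variables. For other means it can be arbitrarily large, even when $p=2$ (Janson et al., 2015). Hansen and Sokol (2014), Tibshirani (2015) and Mikkelsen and Hansen (2018) represented the edf of discontinuous estimators by extending Stein's formula.

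The Lagrangian form of BS is simpler, since it keeps the predictors whose $|z_i|$ exceeds a fixed threshold $t$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put
$$q_i(t)=\bar\Phi(t-\theta_i)+\bar\Phi(t+\theta_i),\qquad f_i(t)=\phi(t-\theta_i)+\phi(t+\theta_i).$$
The threshold rule has expected size $m(t)=\sum_iq_i(t)$. Its edf is $m(t)+tg(t)$, where $g=\sum_if_i$ (Mazumder et al., 2011; Tibshirani, 2015).

### 1.2 The heuristic degrees of freedom

Tian, Hurvich and Simonoff (2019), hereafter THS, approximate $\mathrm{df}_C(k)$ by the edf of the threshold rule with expected size $k$:
$$\mathrm{hdf}(k)=k+\tau g(\tau),\qquad\text{where } m(\tau)=k. \tag{1}$$
The two quantities agree at $k=0$ and $k=p$. We therefore assume $1\le k<p$ throughout, and write
$$D=\mathrm{df}_C(k)-\mathrm{hdf}(k).$$

Theorem 2 of THS treats $\mu=0$ and $k=\lfloor px\rfloor$ with $x\in(0,1)$ fixed. It states that
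$$D=\tilde\sigma_pE(\tilde Y_p)+O(\log p), \tag{2}$$
where $\tilde Y_p$ is a standardized sum of order statistics and $\tilde\sigma_p$ is of order $\sqrt p$. Its corollary gives $\mathrm{df}_C(k)/\mathrm{hdf}(k)\to1$, provided that $E(\tilde Y_p)$ stays bounded. For non-null means, THS report simulations in which hdf is accurate except when BS underfits. We are not aware of an earlier theorem comparing the two quantities for such means.

### 1.3 The structure and contributions of this paper

Section 2 states our results for null, general and sparse true models, and applies them to C$_p$. Section 3 concludes, and the proofs are in the Supplementary Materials. As in the theory of THS, hdf is always computed from the true $\mu$ and $\sigma$. The main findings are as follows.

- Under the null model, hdf is within one degree of freedom of edf at every subset size.
- If $k$ is at least the true model size, edf/hdf tends to one as $p\to\infty$, uniformly in $k$ and in the signal strength. We find the worst-case rate and its constant.
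- If BS underfits, the approximation can fail. For a bound $B\ge2\sqrt{\log p}$ on the $(k+1)$-th largest $|\theta_i|$, and $k\le p-\sqrt p$, we determine the worst-case error up to constants when $p$ is large.
- Even when hdf fails, the bias it causes in C$_p$ is a vanishing fraction of the prediction error as $n\to\infty$.

## 2 Theoretical justification of hdf

The symbols $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 A null true model

**Theorem 1.** *Assume $\theta=0$. For all $1\le k<p$,*
$$0<\mathrm{hdf}(k)-\mathrm{df}_C(k)<1-\frac kp .$$
*The supremum of the difference over $k$ and $p$ equals $1$.*

**Remark:** Together with (2), this gives $E(\tilde Y_p)\to0$, so the moment condition of THS holds. Under the null model, $\mathrm{df}_C(k)/k$ is the mean of an empirical conditional tail expectation. The negative bias of that statistic is known, as is its order $1/p$ at a fixed level for smooth distributions; see Russo and Shyamalkumar (2010) and the references there. Theorem 1 adds an explicit bound that holds for every $k$. The results below concern non-identically distributed coordinates and need a different argument.

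### 2.2 A general true model

Let $b$ be the $(k+1)$-th largest of $|\theta_1|,\dots,|\theta_p|$. It measures underfitting, since $b=0$ exactly when $\theta$ has at most $k$ non-zero entries. Also define
$$v=\sum_{i=1}^pq_i(\tau)\{1-q_i(\tau)\},\qquad L=1+\log\frac p{1+v}.$$
Here $v$ is the variance of the size of the threshold rule. We have $v\le\min\{k,p-k,p/4\}$ and $1\le L\le1+\log p$.

**Theorem 2.** *For every $\mu$ and all $1\le k<p$,*
$$-C(b+\sqrt L)\sqrt L\;\le\;\mathrm{df}_C(k)-\mathrm{hdf}(k)\;\le\;C(b+\sqrt L)\sqrt{L\min\{L,1+v\}}. \tag{3}$$

No restriction is placed on the $k$ largest coefficients. The next theorem shows that (3) gives the correct worst-case order.

**Theorem 3.** *Let $p$ exceed a sufficiently large absolute constant, and let $1\le k\le p-\sqrt p$ and $B\ge2\sqrt{\log p}$. With $\Delta=B\sqrt{\log p\cdot\min\{k,\log p\}}$,*
$$c\Delta\le\sup_{\theta:\,b\le B}|\mathrm{df}_C(k)-\mathrm{hdf}(k)|\le C\Delta .$$
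*Along any sequence of such $(p,k,B)$ with $p\to\infty$,*
$$\sup_{\theta:\,b\le B}\left|\frac{\mathrm{df}_C(k)}{\mathrm{hdf}(k)}-1\right|\to0\quad\text{if and only if}\quad\frac{B\log p}k\to0 .$$

In the regime studied by THS, we obtain the following.

**Corollary 3.1.** *Let $k=\lfloor px\rfloor$ with $x\in(0,1)$ fixed, and let $p\to\infty$. Then $\mathrm{df}_C(k)/\mathrm{hdf}(k)\to1$ for every sequence of means with $b=o(p/\log p)$. This condition cannot be weakened to $b=O(p/\log p)$. If $\max_i|\theta_i|$ is bounded, then $\mathrm{df}_C(k)-\mathrm{hdf}(k)=O(1)$.*

### 2.3 A sparse true model

When BS does not underfit, $k$ need not grow at all. Let $\|\theta\|_0$ be the number of non-zero entries of $\theta$.

**Theorem 4.** *As $p\to\infty$,*
$$\max_{1\le k<p}\ \sup_{\|\theta\|_0\le k}\left|\frac{\mathrm{df}_C(k)}{\mathrm{hdf}(k)}-1\right|=(1+o(1))\,\frac{(\log\log p)^{3/2}}{\sqrt{\log p}}. \tag{4}$$
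*In contrast, for all $1\le k<p$ the supremum over $\|\theta\|_0\le k+1$ is at least $1-1/\sqrt2$.*

**Remark:** The rate in (4) is attained at $k=1$, by a single signal slightly above the largest noise coordinate. Convergence is faster for large subsets, since Theorem 2 bounds the relative error by $C(\log p)^{3/2}/k$ when $b=0$. The second assertion builds on the example of two tied signals in Janson et al. (2015).

### 2.4 C$_p$-hdf as an estimate of prediction error

Let RSS be the residual sum of squares of BS at size $k$, and let $\text{C}_p\text{-hdf}=\mathrm{RSS}+2\sigma^2\mathrm{hdf}(k)$. Its target is the expected prediction error $E(\mathrm{Err})=n\sigma^2+E\|\hat\mu-\mu\|_2^2$. THS observed numerically that this criterion remains accurate where hdf itself does not. This holds for every mean.

**Theorem 5.** *For every $\mu$ and all $1\le k<p$,*
$$\left|\frac{E(\mathrm{C}_p\text{-}\mathrm{hdf})}{E(\mathrm{Err})}-1\right|\le C\sqrt{\frac{\log p}n}.$$

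## 3 Conclusion and future work

For orthonormal predictors and Gaussian errors, hdf approximates edf in ratio uniformly over the subset sizes that do not underfit. Under underfitting, its error is controlled by the $(k+1)$-th largest coefficient, up to logarithmic factors.

Two questions remain outside these results. In practice hdf is computed from estimates of $\mu$ and $\sigma$, which adds an error that we have not analyzed. Also, the best orthogonalized subset selection method of THS applies hdf to a basis that depends on $y$, whereas our proofs use the independence of the coordinates of $z$.

# Supplementary Materials

## A Technical details

### A.1 Notation and preliminary lemmas

By symmetry we may assume $\theta_1\ge\dots\ge\theta_p\ge0$, so that $b=\theta_{k+1}$. Put $\zeta=z-\theta\sim\mathcal N(0,I_p)$ and $W_i=|z_i|$. The $W_i$ are independent, with tails $q_i$ and densities $f_i$. The subscript $0$ refers to a zero coefficient, so $q_0=2\bar\Phi$ and $f_0=2\phi$.

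Let $N(t)=\#\{j:W_j>t\}$, and let $N_{-i}(t)$ be the same count without index $i$. Let $T_i$ be the $k$-th largest of $\{W_j:j\ne i\}$. Then $T_i$ is independent of $z_i$, and almost surely BS selects $i$ exactly when $W_i>T_i$. Define
$$\xi_i=\mathbf 1\{W_i>T_i\}-\mathbf 1\{W_i>\tau\},\qquad \nu=\sum_{i>k}q_i(\tau)=\sum_{i\le k}\{1-q_i(\tau)\}.$$
The two sums agree because $m(\tau)=k$, and they show that $v\le2\nu$.

We use the following standard facts.

- The ratio $\phi/\bar\Phi$ is increasing, and $x\le\phi(x)/\bar\Phi(x)\le x+1/x$ for $x>0$.
- For $x\ge0$, $\bar\Phi(x)\le\frac12e^{-x^2/2}\le2\phi(x)$.
- $(E\|\zeta\|_\infty^8)^{1/8}\le C\sqrt{\log p}$.

The formula for $\mathrm{df}_C$ in the first lemma is of the discontinuous Stein type mentioned in Section 1.1. We derive it directly.

**Lemma 1.** *Let $h_i(t)=E[z_i\zeta_i\mathbf 1\{W_i>t\}]$. Then $h_i(t)=q_i(t)+tf_i(t)$ and $h_i'(t)=tf_i'(t)$. Moreover,*
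$$\mathrm{df}_C(k)=\sum_iE\,h_i(T_i)=k+\sum_iE[T_if_i(T_i)], \tag{5}$$
*and for every constant $\gamma$,*
$$D=E\sum_i(z_i\zeta_i-\gamma)\xi_i. \tag{6}$$

*Proof.* Integration by parts gives the formula for $h_i$, and $q_i'=-f_i$ gives its derivative. By definition, $\mathrm{df}_C(k)=E\sum_iz_i\zeta_i\mathbf 1\{W_i>T_i\}$. Conditioning on $T_i$ gives (5), because $\sum_iE\,q_i(T_i)=k$. Since $\mathrm{hdf}(k)=\sum_ih_i(\tau)$ and $E\sum_i\xi_i=0$, we obtain (6). ∎

**Lemma 2.** *We have $\tau\le b+\sqrt{2\log(2p/v)}$ and $\sum_i|\xi_i|=|N(\tau)-k|$. Whenever $\xi_i\neq0$,*
$$|z_i\zeta_i|\le Z:=(\tau+b+\|\zeta\|_\infty)\|\zeta\|_\infty .$$
*Consequently,*
$$|D|\le C(\tau+b+\sqrt{\log p})\sqrt{v\log p}\le C(b+\sqrt{\log p})\sqrt{(1+v)\log p}. \tag{7}$$

*Proof.* The first claim is trivial if $\tau\le b$. Otherwise it follows from $v\le2\nu\le2pe^{-(\tau-b)^2/2}$. The second claim holds because the sets selected by the two rules are nested.

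If $\xi_i=1$, then $W_i\le\tau$. If $\xi_i=-1$, then $W_i$ is at most the $(k+1)$-th largest $W_j$, and hence at most $b+\|\zeta\|_\infty$. This proves the bound by $Z$.

The first inequality in (7) follows from (6) with $\gamma=0$ and the Cauchy–Schwarz inequality, since $E(N(\tau)-k)^2=v$. For the second, use $v\log(2p/v)\le v\log(2p)+1$. ∎

### A.2 Proof of Theorem 1

Define $G$ on $(0,1)$ by $G(q_0(t))=h_0(t)$. At $u=q_0(t)$ we have
$$G'(u)=t^2,\qquad G''(u)=-\frac{2\kappa(u)}u,\qquad\text{where }\kappa(u)=\frac{t\bar\Phi(t)}{\phi(t)}\in(0,1).$$
The variable $U=q_0(T_1)$ is the $k$-th smallest of $p-1$ independent uniform variables. It is therefore $\mathrm{Beta}(k,p-k)$, with mean $x=k/p$. By (5) and Taylor's formula,
$$-D=p\{G(x)-E\,G(U)\}=2p\,E\int_x^U\frac{U-u}u\,\kappa(u)\,du. \tag{8}$$
This is positive, and it increases strictly if $\kappa$ is replaced by $1$. Since $E(U\log U)=-x\sum_{j=k+1}^p1/j$,
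$$-D<2p\,E\left(U\log\frac Ux\right)=2k\sum_{j=k+1}^p\left(\log\frac j{j-1}-\frac1j\right)<k\sum_{j=k+1}^p\left(\frac1{j-1}-\frac1j\right)=1-\frac kp .$$
The last inequality is the trapezoid bound for the convex function $1/u$.

Now fix $k$ and let $p\to\infty$. Then $pU$ converges in distribution to $\Gamma\sim\mathrm{Gamma}(k,1)$, and $\kappa(u)\to1$ as $u\to0$. Substituting $s=pu$ in (8) and applying Fatou's lemma gives
$$\liminf_{p\to\infty}(-D)\ge2E\{\Gamma\log(\Gamma/k)\}=2k\{\psi(k+1)-\log k\},$$
where $\psi$ is the digamma function. The right side tends to $1$ as $k\to\infty$. ∎

### A.3 Proof of Theorem 2

Write $A=b+\sqrt L$. The bound (7) suffices when $v$ is small. For larger $v$, we choose $\gamma$ in (6) to cancel the first-order effect of the random cutoff.

Define $t_-<\tau<t_+$ by $m(t_-)=k+v/2$ and $m(t_+)=k-v/2$. These points exist because $v\le\min\{k,p-k\}$. Put
$$\mathcal I=[t_-,t_+],\qquad r(t)=-\frac{tg'(t)}{g(t)},\qquad K(t)=P(N(t)\le k-1)-\mathbf 1\{t>\tau\}.$$

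**Lemma 3.** *Suppose $v\ge1$. For $t\in\mathcal I$ we have $v/2\le\mathrm{Var}\,N(t)\le3v/2$ and $g(t)\ge v/4$, and*
$$|r(t)|\le\frac{t\sum_i|f_i'(t)|}{g(t)}\le CA\sqrt L,\qquad -CAL\le r'(t)\le CA .$$

*Proof.* All the $q_i$ are decreasing, so
$$|\mathrm{Var}\,N(t)-v|\le\sum_i|q_i(t)-q_i(\tau)|=|m(t)-k|\le v/2 .$$
If $t\ge\theta_i$, then $q_i(t)\le2f_i(t)$. If $t<\theta_i$, then $1-q_i(t)\le\bar\Phi(\theta_i-t)\le2f_i(t)$. Hence $g(t)\ge\frac12\mathrm{Var}\,N(t)\ge v/4$. Because $m'=-g$, it follows that
$$|t-\tau|\le4|m(t)-k|/v\le2. \tag{9}$$
By Lemma 2, $t\le CA$.

Let $x_1,\dots,x_{2p}$ be the numbers $t\pm\theta_i$, and give them the probability weights $\omega_j=\phi(x_j)/g(t)$. Put $s=\sum_j\omega_jx_j$ and $\Lambda=\sum_j\omega_jx_j^2$. Jensen's inequality gives
$$e^{\Lambda/2}\le\sum_j\omega_je^{x_j^2/2}=\frac{2p\,\phi(0)}{g(t)}\le\frac{4p}v,$$
so $\Lambda\le CL$. The first displayed bound of the lemma follows from $\sum_i|f_i'|\le g\sqrt\Lambda$.

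Finally, $g'/g=-s$ and $g''/g=\Lambda-1$, so
$$r'(t)=s+t\{1-(\Lambda-s^2)\}.$$
The bounds on $r'$ follow from $s^2\le\Lambda\le CL$. ∎

**Lemma 4.** *Suppose $v\ge1$. Then*
$$\int_{\mathcal I}|t-\tau|\,|K(t)|\,g(t)\,dt\le16,\qquad\int_0^\infty P(N(t)=k)\,g(t)\,dt\le2 .$$
*The event $\mathcal B=\{N(t_+)\ge k+1\}\cup\{N(t_-)\le k-1\}$ has probability at most $2e^{-v/16}$.*

*Proof.* For $t\in\mathcal I$ put $u=|m(t)-k|\le v/2$. We have $|K(t)|=P(N(t)\ge k)$ for $t>\tau$, and $|K(t)|=P(N(t)\le k-1)$ otherwise. In both cases Bernstein's inequality gives
$$|K(t)|\le\exp\left(-\frac{u^2}{2\,\mathrm{Var}\,N(t)+2u/3}\right)\le e^{-u^2/(4v)} .$$
Taking $t=t_\pm$ bounds $P(\mathcal B)$. By (9), the first integral is at most $(8/v)\int_0^\infty ue^{-u^2/(4v)}du=16$.

For each $i$, $P(N(t)=k)\le P(N_{-i}(t)=k-1)+P(N_{-i}(t)=k)$. For each $j\le p$,
$$\sum_i\int_0^\infty f_i(t)P(N_{-i}(t)=j-1)\,dt=\sum_iP(W_i\text{ is the }j\text{-th largest})=1 .$$
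Using $j=k$ and $j=k+1$ gives the second bound. ∎

*Proof of Theorem 2.* If $1+v\le\max\{2,L\}$, then $\log p\le L+\log(1+v)\le2L$. So (7) proves (3) when $v\le1$, and it proves the upper bound when $1+v\le L$. It remains to show that
$$-CA\sqrt L\le D\le CAL\qquad\text{for }v\ge1. \tag{10}$$
Take $\gamma=r(\tau)$ in (6), and write $D=D_{\rm in}+D_{\rm out}$ according to whether $W_i\in\mathcal I$.

Suppose $\xi_i\ne0$ and $W_i\notin\mathcal I$. Then BS either omits a coordinate above $t_+$ or selects one below $t_-$, so $\mathcal B$ occurs. By Lemma 2 and Hölder's inequality,
$$|D_{\rm out}|\le\{(EZ^4)^{1/4}+|\gamma|\}\sqrt v\,P(\mathcal B)^{1/4}.$$
Since $\tau\le CA$ and $\log p\le L\{1+\log(1+v)\}$, Lemmas 3 and 4 give
$$|D_{\rm out}|\le CA\sqrt L\,\{1+\log(1+v)\}\sqrt v\,e^{-v/64}\le CA\sqrt L .$$

Next, the independence of $T_i$ and $z_i$, together with $h_i'=tf_i'$, gives
$$D_{\rm in}=\int_{\mathcal I}\sum_i\{-tf_i'(t)-\gamma f_i(t)\}K_i(t)\,dt,$$
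where $K_i(t)=P(N_{-i}(t)\le k-1)-\mathbf 1\{t>\tau\}$. We have $0\le K_i(t)-K(t)\le P(N(t)=k)$. By Lemmas 3 and 4, replacing every $K_i$ with $K$ changes the integral by at most $CA\sqrt L$. Therefore
$$\left|D-\int_{\mathcal I}\{r(t)-r(\tau)\}K(t)g(t)\,dt\right|\le CA\sqrt L .$$
Because $(t-\tau)K(t)\le0$, the bounds on $r'$ yield
$$-CA\,|t-\tau||K(t)|\le\{r(t)-r(\tau)\}K(t)\le CAL\,|t-\tau||K(t)| .$$
Integrating against $g$ and using Lemma 4 proves (10). ∎

### A.4 Proof of Theorem 3 and its corollary

The upper bound follows from Theorem 2 and $v\le k$. For the lower bound we construct $\theta$ with $b=B$ and
$$D\ge\max\{c\Delta,\ \mathrm{hdf}(k)-k\}. \tag{11}$$

*The construction.* Let
$$c_0=\inf_{j\ge1}P\left\{\mathrm{Bin}\left(2j,\ \tfrac12+\tfrac1{4\sqrt j}\right)\le j-\sqrt j\right\}.$$
Each probability is positive, and they have a positive limit by the central limit theorem, so $c_0>0$. Set $\eta=c_0/64$, and fix $\delta\in(0,\eta^2]$ with $\eta\exp\{1/(4\sqrt\delta)\}\ge2$.

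Put $j=\min\{k,\lfloor\delta\log p\rfloor\}$ and $p'=p-k-j$. For large $p$ we have $j\ge1$ and $p'\ge\sqrt p/2$. Define $a$ by $p'\bar\Phi(a)=\eta\sqrt j$. Then $a^2=2\log p'+O(\log\log p)$, so for large $p$,
$$0.9\sqrt{\log p}\le a\le1.5\sqrt{\log p}<B .$$
Let $\theta$ have three groups of entries: $k-j$ equal to $3B$, then $2j$ equal to $B$, and $p'$ equal to $B-a$. Thus $b=B$. All $o(1)$ terms below are uniform in $k$ and $B$.

*An upper bound for hdf.* For large $p$, normal densities and tails at arguments of at least $B-1$ are smaller than $p^{-3/2}$. Hence, uniformly for $|x|\le1$,
$$m(B+x)=k-j+2j\bar\Phi(x)+p'\bar\Phi(a+x)+o(1),$$
$$g(B+x)=2j\phi(x)+p'\phi(a+x)+o(1).$$
This gives $m(B)>k>m(B+1)$, so $B<\tau<B+1$. Since $\sqrt j\le2\eta a$,
$$\mathrm{hdf}(k)-k=\tau g(\tau)\le2B(j+2\eta a\sqrt j)\le\frac{c_0}8Ba\sqrt j. \tag{12}$$

*A lower bound for edf.* Let $M$ be the number of selected coordinates in the third group. Let $\mathcal E$ be the event that the $(k+1)$-th largest $W_i$ is at least $B-1$. This order statistic equals $T_i$ whenever $i$ is selected. In the third group, $f_i(t)\ge(a-1)q_i(t)$ for $t\ge B-1$. Keeping only that group in (5) gives
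$$\mathrm{df}_C(k)-k\ge(B-1)(a-1)E(M\mathbf 1_{\mathcal E}). \tag{13}$$

With probability $1-o(1)$, the whole first group exceeds $B-1$. The number of third-group coordinates above $B-1$ is binomial with mean at least $\eta e^{a-1}$, which is of larger order than $\log p$. It therefore exceeds $j$ with probability $1-o(1)$. Thus $P(\mathcal E)=1-o(1)$.

Now put $t_0=B-1/(2\sqrt j)$. Each second-group coordinate exceeds $t_0$ with probability at most $1/2+1/(4\sqrt j)$. So with probability at least $c_0$, at most $j-\sqrt j$ of them do.

Independently, the number of third-group coordinates above $t_0$ is binomial with mean at least
$$\eta\sqrt j\exp\{(a-1)/(2\sqrt j)\}\ge\eta\sqrt j\exp\{1/(4\sqrt\delta)\}\ge2\sqrt j .$$
A binomial variable reaches the integer part of its mean with probability at least $1/2$. Hence this number is at least $\sqrt j$ with probability at least $1/2$.

When both events occur, $M\ge\sqrt j$. This is clear if every third-group coordinate above $t_0$ is selected. Otherwise all $k$ selected coordinates exceed $t_0$, and at most $k-\sqrt j$ of them come from the first two groups.

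By (13), $\mathrm{df}_C(k)-k\ge c_0Ba\sqrt j/4$ for large $p$. Together with (12), this proves (11).

*The ratio.* If $B\log p=o(k)$, the ratio tends to one uniformly, because $\mathrm{hdf}(k)\ge k$. Conversely, (11) gives
$$\frac D{\mathrm{hdf}(k)}\ge\frac D{k+D}\ge\frac{c\Delta}{k+c\Delta},$$
so uniform convergence forces $\Delta=o(k)$. Since $\Delta\ge k$ when $k\le\log p$, eventually $k>\log p$ and $\Delta=B\log p$. ∎

*Proof of Corollary 3.1.* The first two assertions follow from Theorem 3, with $B=\max\{b,2\sqrt{\log p}\}$ and $B=p/\log p$ respectively. If $\theta_1$ is bounded, the inequalities $q_0(\tau)\le k/p\le q_1(\tau)$ keep $\tau$ in a compact subset of $(0,\infty)$. Every $q_i(\tau)$ is then bounded away from $0$ and $1$. So $v$ is of order $p$, $L=O(1)$, and (3) gives $D=O(1)$. ∎

### A.5 Proof of Theorem 4

Put $\ell=\sqrt{2\log p}$ and $w=\log(\ell^2)$. The right side of (4) is asymptotic to $\sqrt2\,w^{3/2}/\ell$. Until the last paragraph of this section we assume $b=0$, and all error terms are uniform in $k$ and $\theta$.

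Since $f_0(\tau)\ge\tau q_0(\tau)$,
$$\mathrm{hdf}(k)\ge k+\tau^2\nu. \tag{14}$$
We first dispose of two cases in which the relative error is $O(1/\ell)$.

- If $\mathrm{hdf}(k)>\ell^4$, this follows from Theorem 2, which gives $|D|\le C\ell^3$.
- If $\nu<\ell^{-6}$, then $v\le2\ell^{-6}$, and Lemma 2 gives $|D|\le C\{\ell+\sqrt{\log(2/v)}\}\ell\sqrt v\le C/\ell$.

In the remaining case, $\ell^{-6}\le\nu\le k\le\ell^4$. Then $\nu=(p-k)q_0(\tau)$ implies $\tau\sim\ell$. By (14), it suffices to consider
$$k\le\ell^4,\qquad\ell^{-6}\le\nu\le2\ell^2. \tag{15}$$

Let $m_0(t)=(p-k)q_0(t)$, so that $m_0(\tau)=\nu$. Let $Y_1>\dots>Y_k$ be the $k$ largest of $\{W_i:i>k\}$, and put $V_j=m_0(Y_j)$. The $V_j/(p-k)$ are uniform order statistics, so
$$P(V_1\le s)\le s,\qquad E\,V_k\le k. \tag{16}$$
In particular, the event $\mathcal G=\{V_1\ge\ell^{-10},\ V_k\le\ell^{14}\}$ satisfies $P(\mathcal G^c)\le2\ell^{-10}$. For $i\le k$, only $k-1$ other indices are at most $k$, so
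$$Y_k\le T_i\le Y_1. \tag{17}$$

**Lemma 5.** *Under (15),*
$$D=\frac{\tau^2}\ell\sum_{i\le k}f_i(\tau)\,E\left[(1+o(1))\log\frac\nu{m_0(T_i)}\,\mathbf 1_{\mathcal G}\right]+O\left(\frac{\mathrm{hdf}(k)}\ell\right),$$
*where the $o(1)$ terms are bounded by a deterministic sequence tending to zero.*

*Proof.* On the interval $\mathcal J=\{t:\ell^{-10}\le m_0(t)\le\ell^{14}\}$, the normal tail bounds give $t^2=\ell^2+O(w)$ and $-(\log m_0)'(t)\sim\ell$. Hence
$$t-\tau=\frac{1+o(1)}\ell\log\frac\nu{m_0(t)}=O(w/\ell),\qquad t\in\mathcal J. \tag{18}$$
On $\mathcal G$, the interval $\mathcal J$ contains $[Y_k,Y_1]$. We apply (6) with $\gamma=\tau^2$.

First consider $i>k$, where $z_i\zeta_i=W_i^2$. The terms with $\xi_i=-1$ contribute in absolute value at most
$$\sum_{i>k}E(W_i^2-\tau^2)_+=(p-k)\{q_0(\tau)+\tau f_0(\tau)-\tau^2q_0(\tau)\}\le2\nu .$$
If $\xi_i=1$, then $Y_k\le W_i\le\tau$. So $\tau^2-W_i^2$ is at most $Cw$ on $\mathcal G$, and is always at most $\tau^2$.

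Let $M$ be the number of selected indices $i>k$. It equals the number of omitted indices $i\le k$. Either all the former have $W_i>\tau$ or all the latter have $W_i\le\tau$. Thus
$$M\le\#\{i>k:W_i>\tau\}+\#\{i\le k:W_i\le\tau\},$$
and $EM\le2\nu$. In total, the indices $i>k$ contribute $O(w\nu+k\ell^{-8})$. By (14), this is $O(\mathrm{hdf}(k)/\ell)$.

An index $i\le k$ contributes $E\{\chi_i(T_i)-\chi_i(\tau)\}$, where $\chi_i=h_i-\tau^2q_i$. We have $|\chi_i(t)|\le1+t+\tau^2$ and $ET_i^2\le EY_1^2\le C\ell^2$. By the Cauchy–Schwarz inequality, the part on $\mathcal G^c$ is $O(\ell^{-3})$.

We claim that for $t\in\mathcal J$,
$$\chi_i'(t)=\sum_{\pm}\{\tau^2-t(t\pm\theta_i)\}\,\phi(t\pm\theta_i)=(1+o(1))\tau^2f_i(\tau)+O(\ell^{-2}).$$
Consider each sign separately. If $|\tau\pm\theta_i|\le w$, then (18) gives $\phi(t\pm\theta_i)/\phi(\tau\pm\theta_i)=\exp\{O(w^2/\ell)\}$ and $t(t\pm\theta_i)=o(\tau^2)$. Otherwise, both the summand and $\tau^2\phi(\tau\pm\theta_i)$ are $O(\ell^2e^{-w^2/4})=O(\ell^{-2})$. This proves the claim.

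On $\mathcal G$, integrate $\chi_i'$ from $\tau$ to $T_i$ and use (18). Summing over $i\le k$ completes the proof. ∎

*The upper bound in (4).* For $s\ge1$ and every real $x$,
$$\phi(x)\le(s+1)\bar\Phi(x)+\phi(s).$$
This follows from the monotonicity of $\phi/\bar\Phi$ when $x\le s$, and is trivial when $x>s$. Take $s=\sqrt{2w}$, so that $\phi(s)\le\ell^{-2}$, and take $x=\theta_i-\tau$. We have $\bar\Phi(\theta_i-\tau)=1-q_i(\tau)+\bar\Phi(\theta_i+\tau)$. The density and tail at $\theta_i+\tau$ are $O(p^{-1/2})$. Therefore
$$\tau^2\sum_{i\le k}f_i(\tau)\le(\sqrt{2w}+1)\tau^2\nu+Ck. \tag{19}$$

Write $\log_+$ for the positive part of the logarithm. By (17),
$$\left|\log\frac\nu{m_0(T_i)}\right|\le\max\left\{\log\nu,\ \log\frac k\nu\right\}+\log_+\frac1{V_1}+\frac{V_k}k .$$
By (16), each of the last two terms has mean at most $1$. Put $\rho=\tau^2\nu/k$. Then $\log\nu\le w+\log2$ and $\log(k/\nu)=w+o(1)+\log(1/\rho)$. So the mean of the left side is at most $w+3+1/\rho$. By (15), it is also $O(w)$.

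We use the first of these bounds for the leading term of (19), and the second for the term $Ck$. Lemma 5 and (14) then give
$$\frac{|D|}{\mathrm{hdf}(k)}\le(1+o(1))\frac{\sqrt{2w}}\ell\cdot\frac\rho{1+\rho}\left(w+3+\frac1\rho\right)+O\left(\frac w\ell\right)\le(1+o(1))\frac{\sqrt2\,w^{3/2}}\ell .$$

*The lower bound in (4).* Let $k=1$. Choose $\tau$ with $m_0(\tau)=w/\ell^2$, and then choose $\theta_1$, by continuity, with $1-q_1(\tau)=w/\ell^2$. Then $m(\tau)=1$ and $\nu=w/\ell^2$, so (15) holds.

Since $\bar\Phi(\theta_1-\tau)\sim\nu$, we have $\theta_1-\tau\sim\sqrt{2w}$ and $f_1(\tau)\sim\sqrt{2w}\,\nu$. By (1), $\mathrm{hdf}(1)\sim\tau^2\nu$. Also $m_0(T_1)=V_1$ and $\log\nu\sim-w$, while $E|\log V_1|\le2$ by (16). Lemma 5 now gives
$$\frac D{\mathrm{hdf}(1)}\sim-\frac{\sqrt2\,w^{3/2}}\ell,$$
which proves (4).

*One additional coefficient.* Fix $k<p$. Let $\theta$ have $k-1$ entries equal to $2B$, two equal to $B$, and the rest zero, and let $B\to\infty$. For each fixed $\zeta$, BS eventually selects the first $k-1$ indices and the larger of the next two coordinates. By dominated convergence,
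$$\mathrm{df}_C(k)/B\to E\max\{\zeta_k,\zeta_{k+1}\}=1/\sqrt\pi .$$
For each fixed $x$, $m(B+x)\to k-1+2\bar\Phi(x)$. Hence $\tau-B\to0$ and $\mathrm{hdf}(k)/B\to2\phi(0)=\sqrt{2/\pi}$. The ratio $\mathrm{df}_C(k)/\mathrm{hdf}(k)$ therefore tends to $1/\sqrt2$. ∎

### A.6 Proof of Theorem 5

Let $R=E\|\hat\mu-\mu\|_2^2/\sigma^2$ and $\ell=\sqrt{2\log p}$. Expanding RSS gives $E(\mathrm{RSS})+2\sigma^2\mathrm{df}_C(k)=E(\mathrm{Err})$. The quantity to be bounded is therefore $2|D|/(n+R)$. Since BS omits $p-k$ coordinates, $R\ge\sum_{i>k}\theta_i^2$.

If $b<4\ell$, Theorem 2 gives $|D|\le C\ell^3$. This suffices, because $\ell^2\le C\sqrt p\le C\sqrt n$.

Suppose $b\ge4\ell$. Since $\bar\Phi(\ell)\le1/(2p)$,
$$m(b-\ell)\ge(k+1)\left(1-\frac1{2p}\right)>k,$$
and so $\tau>b-\ell$. Any index with $\theta_i<b/2$ then has $\tau-\theta_i>\ell$, and hence $q_i(\tau)\le1/p$.

Let $d=\#\{i>k:\theta_i\ge b/2\}$, which is at least $1$. Then $1+v\le1+2\nu\le2d+3\le5d$ and $R\ge db^2/4$. By (7),
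$$|D|\le Cb\ell\sqrt d\le C\ell\sqrt R .$$
The theorem follows from $\sqrt R/(n+R)\le1/(2\sqrt n)$. ∎
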